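# Observer-free sensorless rectification of small wind turbines: one inertia condition for every resistance and inductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a rectifier law for a Permanent Magnet Synchronous Generator (PMSG) that uses no position sensor, no observer, and no value of the resistance or inductance. The voltage opposes the measured current and is proportional to the square root of its amplitude. We consider the averaged model of a non-salient sinusoidal generator, in constant wind and without voltage limit. Every trajectory of the complete loop is proved to approach the set of equilibria if $J\ge 3K/p$, where $J$ is the inertia, $K$ the optimal torque gain and $p$ the number of pole pairs. A unique equilibrium is then Globally Asymptotically Stable (GAS). The same condition serves for every resistance, every inductance and every continuous shaft torque curve whose braking grows without bound at high speed, stall included. The constant 3 cannot be replaced by one below 0.6. Among resistive laws derived from power-law torque curves, only the quadratic one admits such a parameter-free threshold. Further results, under additional hypotheses, cover voltage limits, turbulent wind, saturation, saliency and the harvested power.

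**Index Terms:** Wind Energy Conversion System (WECS), PMSG, sensorless control, parameter uncertainty, global stability, stall.

## I. Introduction

An active rectifier lets a small wind turbine follow the Optimal Torque Control (OTC) law, in which the braking torque is $K\omega^2$ [2], [3]. Without an encoder, the rotor angle is usually supplied by an observer built on the stator resistance $R$ and inductance $L$. For a locally built generator at the end of an arbitrary cable, neither is well known.

Prévost, Léchappé, Delpoux and Brun [1] asked for a law that captures the available energy and guarantees stability despite this uncertainty. With large parameter errors, their experiments retained 98% of the annual energy obtained with an encoder, and they suggested that generic parameters could be used. Their stability theorem, like that of [4], concerns a current loop in the true rotor frame with constant blade torque and constant references. It does not include the observer, the speed-dependent reference or the aerodynamics. Their design needs bounds on $R$ and $L$, and they leave the stall region open.

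Other works remove some parameters from the observer. In [5], the position and $R$ are estimated with known inductance and flux. In [6], regional practical stability is proved with unknown $R$ and flux. That result uses signal injection, a known $L$ and a speed bounded away from zero, and it leaves out the mechanical loop. In [7], the angle is reconstructed by a regression that needs no electrical parameter. Global results also exist for a generator feeding a resistor [8] and for induction motors [9], under conditions on the electrical parameters. Stall regulation from electrical measurements is developed in [10]. To our knowledge, no sensorless law has been shown to make the complete turbine converge globally for all $R$ and $L$.

The goal of this article is to prove such a result, for the averaged model of Section II. There are three contributions.

1. In constant wind, a memoryless law makes all trajectories approach the equilibria if $J\ge3K/p$, whatever $R$ and $L$ are. Standstill, reversal and stall are included. The turbine of [1] meets this condition by a factor of 200.
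2. The condition is necessary up to a factor of 5. More generally, take a resistive law derived from a torque curve whose logarithmic slope lies between two positive constants. It admits a parameter-free threshold if and only if the curve is bounded by a multiple of $\omega^2$.
3. Explicit bounds are given for turbulent wind, for machines with bounded saliency and saturation, and for the steady power under a curvature assumption on the blades.

Several ingredients are known. Resistor emulation is standard [11], and drawing a current proportional to the squared voltage is an established technique for diode rectifiers [12]. The Lyapunov function is of the composite type used for singular perturbations [13]. What is new is that the square root eliminates $R$ and $L$ from the stability condition, together with the converse.

Sections II and III give the model and the control scheme. Section IV states the main theorem and Section V its converse. Robustness is analysed in Section VI, and Section VII evaluates the bounds. Proofs are in the Appendix.

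## II. Modelling of the WECS

### A. Aerodynamics

Let $\omega$ be the rotor speed and $\tau(\omega)$ the blade torque minus the friction torque. The wind is constant, except in Section VI-A.

**Assumption 1.** The function $\tau:\mathbb R\to\mathbb R$ is continuous, and $\tau(\omega)\to\mp\infty$ as $\omega\to\pm\infty$.

This holds if there is viscous friction and the blade torque in the direction of rotation is bounded above. No bound is placed on the slope of $\tau$, which is positive in stall.

### B. Rotating system

With $T$ the braking torque of the generator,
$$J\dot\omega=\tau(\omega)-T. \tag{1}$$

### C. Generator

Two-phase quantities are written as complex numbers, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. The generator is non-salient and sinusoidal, with magnet flux $\phi>0$ and electrical angle $\theta_e$, where $\dot\theta_e=p\omega$. The parameters $R\ge0$ and $L>0$ include the cable. Put $i=e^{-j\theta_e}i_{\alpha\beta}=i_d+ji_q$, define $v$ likewise, and let $I=|i|$. Then
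$$L\frac{di}{dt}=v-Ri-jp\omega(\phi+Li),\qquad T=-\tfrac32p\phi\, i_q. \tag{2}$$
The rectifier imposes $v$ and delivers $P_{dc}=-\frac32\langle v,i\rangle$.

## III. WECS control scheme

### A. Problem statement

We consider the laws
$$v_{\alpha\beta}=-N(i_{\alpha\beta}),\qquad N(i)=n(|i|)\frac{i}{|i|},\qquad N(0)=0, \tag{3}$$
where $n:[0,\infty)\to\mathbb C$ is continuous and $n(0)=0$. The law is *resistive* if $n$ is real. Since $N$ commutes with rotations, $v=-N(i)$ also holds in the rotor frame, although the controller never computes that frame.

With $\psi=\phi+Li$ and $F(i)=Ri+N(i)$, the closed loop is
$$\dot\psi=-jp\omega\psi-F(i),\qquad J\dot\omega=\tau(\omega)-T. \tag{4}$$
In every case treated below, the first equation has exactly one steady state at each constant speed. Denote its current by $i_s(\omega)$ and its torque by $T_s(\omega)$. The equilibria of (4) correspond to the roots of $\tau-T_s$.

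**Definition 1.** The closed loop *settles* if both of the following hold.

- Every solution is bounded and approaches the set of equilibria. It converges to one of them if there are finitely many.
- Every isolated root at which $\tau-T_s$ passes from positive to negative gives an asymptotically stable equilibrium.

Since $T_s$ is bounded, a unique equilibrium of a loop that settles is GAS. The problem is to approximate OTC by a law for which the loop settles for all $R$, $L$ and $\tau$.

### B. Optimal torque without an observer

If the drops across $R$ and $L$ are neglected, a resistive law gives $|v|=p\phi\omega$ and $T=\frac32p\phi I$. The relation $T=K\omega^2$ then becomes
$$v_{\alpha\beta}=-c_0\frac{i_{\alpha\beta}}{\sqrt{|i_{\alpha\beta}|}},\qquad c_0^2=\frac{3p^3\phi^3}{2K}. \tag{5}$$
The drops are neglected only to choose the law. They are retained in all the results.

### C. Stall regulation and nominal parameters

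To push the blades into stall, the torque curve is made steeper above the rated speed. Any continuous increasing bijection $T^\#$ of $[0,\infty)$ defines the resistive law
$$n(I)=p\phi\,(T^\#)^{-1}\!\left(\tfrac32p\phi I\right). \tag{6}$$
Law (5) is the case $T^\#=K\omega^2$.

If nominal values $R_o,L_o\ge0$ are available, their drops can be compensated up to a rated current $\bar I$:
$$n(I)=c_0\sqrt I\,(1-\eta_o-j\chi_o),\qquad \eta_o=\frac{R_o\sqrt{\min(I,\bar I)}}{c_0},\qquad \chi_o=\frac{L_o\min(I,\bar I)}{\phi}. \tag{7}$$

**Definition 2.** Law (3) is *$(c,\gamma)$-admissible*, with $c>0$ and $0\le\gamma<\pi/2$, if $|\arg n(I)|\le\gamma$ for $I>0$ and, for all $i_1\ne i_2$,
$$\langle N(i_1)-N(i_2),\,i_1-i_2\rangle\ \ge\ \frac{c\,|i_1-i_2|^2}{\sqrt{|i_1|}+\sqrt{|i_2|}}. \tag{8}$$

**Lemma 1.**

(a) If $\sqrt{T^\#}$ is Lipschitz with constant $\sqrt{K^\#}$, then (6) is admissible with $\gamma=0$ and $c^2=3p^3\phi^3/(2K^\#)$.

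(b) If $\eta_o\le1/3$ and $\chi_o\le1/2$ at $I=\bar I$, then (7) is admissible with $c=0.274\,c_0$ and $\sin\gamma=3/5$. If moreover $R_o=R$ and $L_o=L$, the steady state has exactly $i_d=0$ and $T_s=K\omega^2$ for all $\omega\ge0$ such that $K\omega^2\le\frac32p\phi\bar I$.

## IV. Stability of the complete loop

**Theorem 1.** Let the law be $(c,\gamma)$-admissible, and let
$$J\ \ge\ J_0:=\frac{9p^2\phi^3}{2c^2(1-\sin\gamma)}. \tag{9}$$
Then the closed loop (4) settles for every $R\ge0$, every $L>0$ and every $\tau$ satisfying Assumption 1.

The proof is given in the Appendix. Its mechanism is as follows. The lag of the current acts on the shaft like a negative inertia of order $p^2\phi^2L/r^2$, where $r$ is the incremental resistance of the circuit. A large inductance increases this lag, but it also confines the current to a range of order $\phi/L$. On that range, the square root provides $r^2$ of order at least $c^2L/\phi$. Hence $L$ cancels.

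Combining Theorem 1 with Lemma 1 gives the design rules.

**Corollary 1.** The closed loop settles for all $R\ge0$, all $L>0$ and all $\tau$ satisfying Assumption 1 in each of the following cases:

1. law (5), with $J\ge3K/p$;
2. law (6) as in Lemma 1(a), with $J\ge3K^\#/p$;
3. law (7), with $\eta_o(\bar I)\le1/3$, $\chi_o(\bar I)\le1/2$ and $J\ge100K/p$.

In the third case, correct nominal values give the steady state of an encoder-based drive. Incorrect ones move the operating points, but the loop settles however far the true values are from them.

**Remark 1.** If (5) is computed with a wrong flux $\phi_o$, the first case holds with $K$ replaced by $K(\phi/\phi_o)^3$.

**Remark 2.** The scheme of [1] aligns the current with the estimated back-EMF. At nonzero speed, equation (39) of [1] then gives $\phi\, i_d=(L_o-L)I^2$. That scheme therefore has no synchronized steady state with $|L_o-L|\,I>\phi$.

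## V. Necessity of the inertia condition

We first fix the generator and let the law vary. The threshold is then exact.

**Theorem 2.** Fix $R>0$ and $L>0$, and put
$$J_1=\frac{3p^2\phi^2L}{2R^2}. \tag{10}$$
If $J>J_1$, the loop settles for every resistive law with nondecreasing $n$ and every $\tau$ satisfying Assumption 1. If $J<J_1$, there are such a law and such a $\tau$ for which the only equilibrium is unstable.

**Remark 3.** Theorem 2 covers $n(I)=\min(r_{max}I,\ c_0\sqrt I,\ V_{max})$, which is law (5) with a finite gain at the origin and a voltage limit.

We now fix the law and let the generator vary. Let $J^\star$ be the infimum of the numbers $\bar J$ such that the loop settles for all $J>\bar J$, all $R,L>0$ and all $\tau$ satisfying Assumption 1. If there is no such number, set $J^\star=\infty$.

**Theorem 3.** Let $T^\#$ be continuously differentiable on $(0,\infty)$, with
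$$0<\nu_1\le\frac{\omega}{T^\#}\frac{dT^\#}{d\omega}\le\nu_2<\infty .$$
Put $\bar K=\sup_{\omega>0}T^\#(\omega)/\omega^2$, which may be infinite. Then law (6) satisfies
$$0.6\,\frac{\bar K}{p}\ \le\ J^\star\ \le\ \frac{3\nu_2^2}{4}\,\frac{\bar K}{p}. \tag{11}$$
More precisely, for each $J<0.6\bar K/p$ there are $R,L>0$ and a curve $\tau$ satisfying Assumption 1 for which the only equilibrium is unstable.

For OTC, this gives $0.6K/p\le J^\star\le3K/p$. For $T^\#=k\omega^\nu$ with $\nu>0$, the threshold is finite if and only if $\nu=2$. In particular, no inertia makes a linear resistor work with every generator and every $\tau$. The exponent required by the aerodynamics is thus the only one for which the electrical parameters can be ignored.

## VI. Robustness analysis

### A. Turbulent wind

Let the net torque be any continuous function $\tau(t,\omega)$. Its rate of variation is not restricted.

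**Proposition 1.** Let the law be admissible, let $J>J_0$, and put $\delta=J_0/(J-J_0)$. Suppose $i(0)=i_s(\omega(0))$, as for a start from rest. Then, for all $R\ge0$ and $L>0$,
$$\tfrac32p\phi\,|i(t)-i_s(\omega(t))|\ \le\ \delta\max_{0\le t'\le t}\big|\tau(t',\omega(t'))-T_s(\omega(t'))\big|. \tag{12}$$
The left-hand side also bounds $|T-T_s(\omega)|$.

Suppose in addition that, at all times, $|\tau-T_s|\le A$ on $[\omega_1,\omega_2]$, with $\tau-T_s>\delta A$ at $\omega_1$ and $\tau-T_s<-\delta A$ at $\omega_2$. Then a speed that starts in $[\omega_1,\omega_2]$ stays there.

Overspeed can therefore be excluded from the static curves, with an explicit margin.

### B. Saturation and saliency

Replace $i=(\psi-\phi)/L$ by a continuously differentiable map $i=\mathcal I(\psi)$ with $\mathcal I(\phi)=0$. Suppose that its Jacobian is symmetric, with eigenvalues in $[1/L_{max},1/L_{min}]$. The closed loop is still (4), now with $T=\frac32p\operatorname{Im}(\psi\bar i)$. Define
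$$\kappa=\frac{L_{max}}{L_{min}},\qquad \vartheta=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \vartheta_0=\arcsin\frac13,\qquad x=\frac1{\cos\vartheta}.$$

**Proposition 2.** Let $\kappa<17+12\sqrt2\approx33.97$ and
$$J>C(\kappa)\frac Kp,\qquad C(\kappa)=\frac{4\kappa^2x(1+x)(1+2x)}{\cos^2(\vartheta+\vartheta_0)}. \tag{13}$$
Then the loop with law (5) settles for every such $\mathcal I$, every $R\ge0$ and every $\tau$ satisfying Assumption 1.

Only the ratio of the incremental inductances enters. For instance, $C(2)<181$.

### C. Harvested power

We return to model (2). Let $\omega_m>0$ be the optimal speed and $P_m=K\omega_m^3$ the corresponding shaft power.

**Assumption 2.** One has $\tau(\omega)>0$ for $\omega\le0$ and $\tau(\omega)>K\omega^2$ for $0<\omega<\omega_m$. For some $g>0$ and all $\omega\ge\omega_m$,
$$1-g\Big(\frac{\omega}{\omega_m}-1\Big)^2\le\frac{\omega\,\tau(\omega)}{P_m}\le1 .$$

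Define
$$I_m=\frac{2K\omega_m^2}{3p\phi},\qquad \eta=\frac{RI_m}{p\phi\,\omega_m},\qquad \chi=\frac{LI_m}{\phi}.$$
Ideal OTC with an encoder and $i_d=0$ delivers $P_{enc}=(1-\eta)P_m$.

**Proposition 3.** Let Assumptions 1 and 2 hold, with $\eta<1$, $\chi<1$ and $J\ge3K/p$. Under law (5), from every initial state,
$$\liminf_{t\to\infty}\frac{P_{dc}(t)}{P_{enc}}\ \ge\ \frac{1-g\,d^2}{1-\eta^2},\qquad d=\frac{(1+\eta)^{2/3}}{\sqrt{1-\chi^2}}-1. \tag{14}$$

For small drops, $d\simeq2\eta/3+\chi^2/2$, so ignoring $R$ and $L$ costs nothing at first order. The bound exceeds one when $gd^2<\eta^2$. The rotor then turns slightly faster with less current, and the saving in copper loss outweighs the aerodynamic loss.

## VII. Results and discussion

The turbine of [1] has $J=0.66$ kg·m², $K=0.0088$ kg·m², $p=8$, $\phi=0.11$ Wb, $R=0.42\ \Omega$ and $L=1$ mH. The figures below are evaluations of the bounds, not simulations or measurements.

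### A. Stability margins

Here $pJ/K=600$, while law (5) requires 3, and $\delta=1/199$ in Proposition 1. In the stall region, $\sqrt{T^\#}$ may be made 14 times steeper than under OTC. Proposition 2 applies to incremental inductances that vary by a factor of 2. With a voltage limit, Theorem 2 requires only $J>0.0066$ kg·m².

### B. Energy harvesting

Table I uses $\omega_m=5.75V_w/1.2$, with $V_w$ the wind speed and friction neglected. The two values of $g$ are illustrative and were not fitted to the blades of [1].

**Table I.** Lower bound (14) on $P_{dc}/P_{enc}$, rounded down.

| $V_w$ (m/s) | $\eta$ | $\chi$ | $g=1$ | $g=3$ |
|---|---|---|---|---|
| 4 | 0.061 | 0.022 | 1.002 | 0.998 |
| 6 | 0.091 | 0.050 | 1.004 | 0.997 |
| 8 | 0.122 | 0.089 | 1.007 | 0.993 |
| 10 | 0.152 | 0.139 | 1.011 | 0.986 |

### C. Scope

Settling does not by itself imply good performance. If $R$ or $L$ is very large, the generator brakes weakly and the operating speed can be high. Speed and power must be checked with Propositions 1 and 3. Unlike in [1], the steady torque depends on $R$. Sampling, delays, cable capacitance and spatial harmonics are not modelled.

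## VIII. Conclusion

For the averaged non-salient model in constant wind, global convergence of a sensorless wind turbine requires neither an observer nor bounds on $R$ and $L$. Under Assumption 1, the square-root law needs only $J\ge3K/p$, and this condition is necessary up to a factor of 5. The result extends to steeper curves for stall regulation and to laws that use nominal parameters. The exact constant between 0.6 and 3 remains open, and the law has yet to be tested experimentally.

## Appendix

The vector fields are continuous, so solutions exist. All arguments apply to every solution.

### Proof of Lemma 1

(a) Let $n$ be real. Write $I_k=|i_k|$ and $n_k=n(I_k)$, and let $\zeta$ be the angle between $i_1$ and $i_2$. Then
$$\begin{aligned}\langle N(i_1)-N(i_2),i_1-i_2\rangle&=(n_1-n_2)(I_1-I_2)+(n_1I_2+n_2I_1)(1-\cos\zeta),\\ |i_1-i_2|^2&=(I_1-I_2)^2+2I_1I_2(1-\cos\zeta).\end{aligned} \tag{15}$$
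The function $n$ is increasing, and the Lipschitz hypothesis gives $|n_1-n_2|\ge c|\sqrt{I_1}-\sqrt{I_2}|$ and $n_k\ge c\sqrt{I_k}$. With $S=\sqrt{I_1}+\sqrt{I_2}$, it follows that
$$(n_1-n_2)(I_1-I_2)\ge\frac{c(I_1-I_2)^2}{S},\qquad n_1I_2+n_2I_1\ge c\sqrt{I_1I_2}\,S\ge\frac{2cI_1I_2}{S}.$$
This proves (8).

(b) In the radial and tangential directions, the symmetric part of the Jacobian of $N$ has diagonal entries $\operatorname{Re}n'$ and $\operatorname{Re}n/I$. Its off-diagonal entry is $\frac12\operatorname{Im}(n'-n/I)$. For $I<\bar I$ and $I>\bar I$ respectively, it equals
$$\frac{c_0}{\sqrt I}\begin{bmatrix}\frac12-\eta_o&-\frac{\chi_o}4\\-\frac{\chi_o}4&1-\eta_o\end{bmatrix},\qquad \frac{c_0}{\sqrt I}\begin{bmatrix}\frac{1-\eta_o}2&\frac{\chi_o}4\\ \frac{\chi_o}4&1-\eta_o\end{bmatrix}.$$
In both cases the smallest eigenvalue is at least
$$\frac{c_0}{4\sqrt I}\Big(3-4\eta_o-\sqrt{1+\chi_o^2}\Big)\ \ge\ \frac{0.274\,c_0}{2\sqrt I}.$$
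Integrate along a segment $(1-t)i_1+ti_2$ that avoids the origin. The modulus on this segment is at most $(1-t)I_1+tI_2$, and
$$\int_0^1\frac{dt}{2\sqrt{(1-t)I_1+tI_2}}=\frac1S .$$
This gives (8), which extends to all segments by continuity. Moreover, $|\tan\arg n|=\chi_o/(1-\eta_o)\le3/4$.

Finally, let $R_o=R$ and $L_o=L$, and take $i=-jI$ with $c_0\sqrt I=p\phi\omega$ and $I\le\bar I$. Then $F(i)=-jp\omega(\phi-jLI)=-jp\omega\psi$. This is the steady state, and its torque is $K\omega^2$. ∎

### A Lyapunov lemma

**Lemma 2.** Consider
$$\dot\psi=-jp\omega\psi-G(\psi),\qquad J\dot\omega=\tau(\omega)-T(\psi),$$
with $G$ and $T$ continuous and $\tau$ satisfying Assumption 1. Let $0<\Psi<\Psi'$, $\mathcal D=\{|\psi|\le\Psi'\}$ and $\mu>0$. Assume:

- **(H1)** $\langle\psi,G(\psi)\rangle>0$ whenever $|\psi|>\Psi$.
- **(H2)** $\langle G(\psi)-G(\psi_s),\psi-\psi_s\rangle\ge\mu|\psi-\psi_s|^2$ for every $\psi\in\mathcal D$ and every steady state $\psi_s$ of the first equation, at any speed.

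Then each speed has exactly one steady state $\psi_s(\omega)$. It satisfies $|\psi_s|\le\Psi$ and is Lipschitz with constant $p\Psi/\mu$.

Let $\ell>0$ be any Lipschitz constant of $\psi_s$, and $\Lambda>0$ a Lipschitz constant of $T$ on $\mathcal D$. The loop settles if $J>J_e:=\Lambda\ell/\mu$.

*Proof.* **Steady states.** By (H1), the electrical vector field points strictly inward on the boundary of $\mathcal D$. It therefore has a zero, by Brouwer's theorem. Every zero satisfies $\langle\psi_s,G(\psi_s)\rangle=0$, so $|\psi_s|\le\Psi$. Subtracting the equations of two steady states gives
$$\langle G(\psi_1)-G(\psi_2),\psi_1-\psi_2\rangle\le p\,|\omega_1-\omega_2|\,|\psi_2|\,|\psi_1-\psi_2|. \tag{16}$$
Together with (H2), this proves uniqueness and the Lipschitz bound.

**Boundedness.** One has $\frac{d}{dt}|\psi|^2=-2\langle\psi,G(\psi)\rangle$. By (H1) and compactness, $\psi$ enters $\mathcal D$ in finite time and stays there. Hence $T$ is bounded, and so is $\omega$ by Assumption 1.

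**Lyapunov function.** Let $\tilde\psi=\psi-\psi_s(\omega)$ and $z=\Lambda|\tilde\psi|$. In $\mathcal D$, one has $|T-T_s|\le z$. For almost every $t$,
$$\frac{d\tilde\psi}{dt}=-jp\omega\tilde\psi-\big(G(\psi)-G(\psi_s)\big)-\frac{d}{dt}\psi_s(\omega).$$
The first term is orthogonal to $\tilde\psi$, and the last has modulus at most $\ell|\dot\omega|$. By (H2),
$$\dot z\le-\mu z+\mu J_e|\dot\omega| \tag{17}$$
almost everywhere. Define
$$V=\int_0^\omega\big(T_s(w)-\tau(w)\big)\,dw+\frac{z^2}{2\mu J_e}.$$
Since $T_s-\tau=T_s-T-J\dot\omega$,
$$\dot V\le-J\dot\omega^2+2z|\dot\omega|-\frac{z^2}{J_e}. \tag{18}$$
This form is negative definite when $J>J_e$.

**Convergence and stability.** The function $V$ is bounded along the solution, so $\dot\omega$ and $z$ are square integrable. So is $\tau-T_s$, because $|\tau-T_s|\le J|\dot\omega|+z$. Both $z$ and $\tau-T_s$ are uniformly continuous in time, and they tend to zero by Barbalat's lemma. The limit set thus consists of equilibria. It is connected, so it is a single point if the equilibria are finite in number.

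At an isolated root where $\tau-T_s$ passes from positive to negative, $V$ has a strict local minimum, and $\psi_s$ lies in the interior of $\mathcal D$. The equilibrium is stable by (18). It is attractive because it is isolated. ∎

### Proof of Theorem 1

Apply Lemma 2 with $G(\psi)=F((\psi-\phi)/L)$. Put $y=(1-\sin\gamma)^{-1/2}$, $\Psi=y\phi$ and $\Psi'=(1+\varepsilon)\Psi$. Since $R\ge0$, the map $F$ also satisfies (8), and the angle between $F(i)$ and $i$ is at most $\gamma$.

**Step 1: (H1).** Note that $y\ge1/\cos\gamma$. If $|\psi|>\Psi$, the angle between $\psi$ and $Li=\psi-\phi$ is at most $\arcsin(\phi/|\psi|)<\pi/2-\gamma$. Hence $\langle\psi,F(i)\rangle>0$.

**Step 2: size of the steady states.** At a steady state, either $i_s=0$ or $\psi_s$ is orthogonal to the nonzero vector $F(i_s)$. In both cases $|\langle\psi_s,i_s\rangle|\le|\psi_s|I_s\sin\gamma$, where $I_s=|i_s|$. Therefore
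$$\phi^2=|\psi_s-Li_s|^2\ge(1-\sin\gamma)\big(|\psi_s|^2+L^2I_s^2\big).$$
With $u=LI_s/\Psi$, this reads
$$0\le u\le1,\qquad|\psi_s|\le\Psi\sqrt{1-u^2}. \tag{19}$$

**Step 3: (H2).** On $\mathcal D$, one has $LI\le\Psi'+\phi\le(2+\varepsilon)\Psi$. By (8) and (19), (H2) holds with
$$\mu=\frac{c}{(1+\sqrt{2+\varepsilon})\sqrt{L\Psi}}.$$

**Step 4: Lipschitz constant.** For two steady states, (8) and (16) give
$$|\psi_1-\psi_2|\le\frac{pL}{c}\,|\psi_2|\big(\sqrt{I_1}+\sqrt{I_2}\big)|\omega_1-\omega_2|.$$
The map $\psi_s$ is Lipschitz by Lemma 2. Letting $\omega_1\to\omega_2$ and using (19) shows that, almost everywhere,
$$\Big|\frac{d\psi_s}{d\omega}\Big|\le\frac{2p\sqrt L\,\Psi^{3/2}}{c}\sqrt{u(1-u^2)}\le\frac{2p\sqrt L\,\Psi^{3/2}}{c}\Big(\frac4{27}\Big)^{1/4}=:\ell .$$

**Step 5: cancellation of $L$.** By (2), $\Lambda=3p\phi/(2L)$. Hence
$$J_e=\frac{\Lambda\ell}{\mu}=2\Big(\frac4{27}\Big)^{1/4}\big(1+\sqrt{2+\varepsilon}\big)\,\frac{3p^2\phi^3}{2c^2(1-\sin\gamma)}.$$
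Since $2(4/27)^{1/4}(1+\sqrt2)<2.996$, a sufficiently small $\varepsilon$ gives $J_e<J_0\le J$. ∎

### An instability lemma

For a resistive law, put $a(I)=RI+n(I)$ and write $i=-jIe^{-j\alpha}$. For $I>0$, equation (2) becomes
$$L\dot I=p\omega\phi\cos\alpha-a(I),\qquad LI\dot\alpha=p\omega(LI-\phi\sin\alpha),\qquad T=\tfrac32p\phi I\cos\alpha. \tag{20}$$

**Lemma 3.** Let $R>0$, and let $n$ be real, nondecreasing and continuously differentiable near some $I\in(0,\phi/L)$. Define $q=Ia'(I)/a(I)$, and $\beta>0$ by $LI/\phi=(1+\beta^2)^{-1/2}$. Suppose that
$$J<\frac{3p^2\phi^3I}{2a(I)^2}\,h(\beta,q),\qquad h(\beta,q)=\frac{\beta^4(\beta^2-2-q)}{(1+\beta^2)^{3/2}(1+q\beta^2)^2}. \tag{21}$$
Then there is a $\tau$ satisfying Assumption 1 for which the only equilibrium is unstable.

*Proof.* Step 1 above, with $\gamma=0$, gives (H1) with $\Psi=\phi$. Identity (15) gives (H2) with $\mu=R/L$. Hence $T_s$ is well defined, continuous and bounded.

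By (20), the amplitude $I$ is a steady state with $\cot\alpha=\beta$, at the speed $\omega^*=a(I)/(p\phi\cos\alpha)>0$. Let $T^*$ be its torque, and choose
$$\tau(\omega)=T_s(\omega)-\varepsilon(\omega-\omega^*),\qquad\varepsilon>0.$$
Assumption 1 holds, and $\omega^*$ gives the only equilibrium.

Linearize (20), with perturbations proportional to $e^{\lambda t}$. Put $\sigma=\lambda/(p\omega^*)$, $X=\tilde I/I$ and $W=\tilde\omega/\omega^*$. Then
$$(\sigma+q\beta)X+\tilde\alpha=\beta W,\qquad(\sigma+\beta)\tilde\alpha=X,\qquad \tilde T/T^*=X-\tilde\alpha/\beta .$$
Thus $\tilde T=H(\lambda)\tilde\omega$, where
$$H(\lambda)=\frac{T^*}{\omega^*}\,\frac{\beta\sigma+\beta^2-1}{(\sigma+q\beta)(\sigma+\beta)+1}.$$
The denominator is positive for $\sigma\ge0$. By the implicit function theorem, $T_s$ is continuously differentiable near $\omega^*$, with $T_s'(\omega^*)=H(0)$. Moreover,
$$-H'(0)=\frac{T^*}{p\,\omega^{*2}}\,\frac{\beta(\beta^2-2-q)}{(1+q\beta^2)^2}.$$
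Since $\cos\alpha=\beta/\sqrt{1+\beta^2}$, this equals the bound on $J$ in (21).

Every positive root of
$$J\lambda+H(\lambda)-H(0)+\varepsilon=0$$
is an eigenvalue of the closed loop. The function $J\lambda+H(\lambda)-H(0)$ vanishes at $0$, has a negative derivative there by (21), and tends to $+\infty$. For small $\varepsilon$ there is therefore a positive root, and the equilibrium is unstable. ∎

### Proof of Theorem 2

As in Lemma 3, (H1) and (H2) hold with $\Psi=\phi$ and $\mu=R/L$. No differentiability is needed for this. Lemma 2 applies with $\ell=p\phi L/R$ and $\Lambda=3p\phi/(2L)$, which gives $J_e=J_1$.

Conversely, take $n=0$, so that $a=RI$ and $q=1$. The bound in (21) becomes
$$J_1\,\frac{\beta^4(\beta^2-3)}{(1+\beta^2)^3}.$$
It tends to $J_1$ as $I\to0$, that is, as $\beta\to\infty$. Lemma 3 therefore applies to every $J<J_1$. ∎

### Proof of Theorem 3

The derivative of $\sqrt{T^\#}$ is at most $\nu_2\sqrt{T^\#}/(2\omega)\le\nu_2\sqrt{\bar K}/2$. The upper bound follows from Corollary 1.

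For the lower bound, fix $w>0$ and $\beta>0$. Choose $I$ with $\frac32p\phi I=T^\#(w)$, and then $L$ with $LI/\phi=(1+\beta^2)^{-1/2}$. Let $\nu(w)$ be the logarithmic slope of $T^\#$ at $w$. As $R\to0^+$, one has $a(I)\to p\phi w$ and $q\to1/\nu(w)$. The bound in (21) tends to
$$\frac{T^\#(w)}{p\,w^2}\;h\big(\beta,1/\nu(w)\big). \tag{22}$$
By Lemma 3, it suffices to make (22) larger than $J$.

Suppose $\bar K=\infty$, and take $\beta^2=3+1/\nu_1$. Then $h(\beta,1/\nu(w))$ has a positive lower bound independent of $w$, so (22) is unbounded.

Suppose $\bar K<\infty$. The function $f(s)=\ln T^\#(e^s)-2s$ has supremum $\ln\bar K$. Let $s_\varepsilon$ maximize $f(s)-\varepsilon\sqrt{1+s^2}$. Then $|f'(s_\varepsilon)|\le\varepsilon$, and $f(s_\varepsilon)\to\ln\bar K$ as $\varepsilon\to0$. Along $w=e^{s_\varepsilon}$, one thus has $T^\#(w)/w^2\to\bar K$ and $\nu(w)\to2$. Taking $\beta=4$ ends the proof, because
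$$h(4,\tfrac12)=\frac{3456}{81\cdot17^{3/2}}>0.608 .\qquad∎$$

### Proof of Proposition 1

Use the constants from the proof of Theorem 1, so that $z=\frac32p\phi|i-i_s(\omega)|$. The flux starts in $\mathcal D$ and stays there. Inequality (17) uses only the electrical equation, so it still holds. Since $J_e<J_0$ and $J|\dot\omega|\le|\tau-T_s|+z$,
$$\dot z\le-\mu\Big(1-\frac{J_0}J\Big)z+\mu\frac{J_0}J\,|\tau-T_s|.$$
With $z(0)=0$, this gives (12).

As long as the speed has remained in $[\omega_1,\omega_2]$, one has $z\le\delta A$. At $\omega_2$, it follows that $J\dot\omega\le\tau-T_s+z<0$. Likewise $\dot\omega>0$ at $\omega_1$. Hence the speed cannot leave the interval. ∎

### Proof of Proposition 2

A symmetric positive definite matrix with condition number at most $\kappa$ is a positive multiple of $\mathrm{Id}+E$, with $\|E\|\le(\kappa-1)/(\kappa+1)$. It therefore turns every vector by at most $\vartheta$.

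Apply Lemma 2 with $G=F\circ\mathcal I$ and $\Psi=x\phi$. One has $i=M(\psi-\phi)$, where $M$ is an average of Jacobians of $\mathcal I$. Since $F(i)$ is a positive multiple of $i$, its angle with $\psi-\phi$ is at most $\vartheta$. The argument of Step 1 of Theorem 1 gives (H1).

For $i\ne0$, the Jacobian $DF$ is symmetric, with eigenvalues $R+c_0/(2\sqrt I)$ and $R+c_0/\sqrt I$. Their ratio is at most 2, so $DF$ turns vectors by at most $\vartheta_0$. The hypothesis on $\kappa$ is equivalent to $\vartheta+\vartheta_0<\pi/2$. For every vector $\xi$,
$$\langle\xi,DG\,\xi\rangle=\langle DF\,\xi,\;D\mathcal I\,\xi\rangle\ge\frac{c_0\cos(\vartheta+\vartheta_0)}{2L_{max}\sqrt I}\,|\xi|^2 .$$
On $\mathcal D$, one has $I\le(\Psi'+\phi)/L_{min}$. Integrating along segments that avoid $\psi=\phi$, and then using continuity, gives (H2) with
$$\mu=\frac{c_0\cos(\vartheta+\vartheta_0)}{2L_{max}}\sqrt{\frac{L_{min}}{\Psi'+\phi}}.$$
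The torque is Lipschitz on $\mathcal D$ with $\Lambda=\frac32p(2\Psi'+\phi)/L_{min}$. Take $\ell=p\Psi/\mu$. As $\Psi'$ decreases to $\Psi$, the quantity $J_e=\Lambda\ell/\mu$ tends to $C(\kappa)K/p$. Hence $J>J_e$ for $\Psi'$ close enough to $\Psi$. ∎

### Proof of Proposition 3

By Corollary 1 and the continuity of $P_{dc}=\frac32c_0I^{3/2}$, it suffices to prove the bound at each equilibrium.

By (20), $\omega T_s=\frac32a(I)I\ge0$, and $T_s(0)=0$. For $\omega>0$, one has $c_0\sqrt I\le a(I)\le p\phi\omega$, so that $T_s\le\frac32p\phi I\le K\omega^2$. Assumption 2 then forces $\omega\ge\omega_m$ at every equilibrium.

Put $m=\sqrt{I/I_m}$. Then $P_{dc}=P_m\,m^3$, and (20) gives
$$m^3(1+\eta m)=\frac{\omega\,\tau(\omega)}{P_m},\qquad \frac{\omega}{\omega_m}\sqrt{1-\chi^2m^4}=m(1+\eta m).$$
The first right-hand side is at most one. Hence $m\le1$ and $[m(1+\eta m)]^3\le(1+\eta)^2$. The second relation then yields $1\le\omega/\omega_m\le1+d$. Returning to the first relation and using Assumption 2,
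$$P_{dc}=\frac{\omega\,\tau(\omega)}{1+\eta m}\ge P_m\,\frac{1-g\,d^2}{1+\eta}.$$
Dividing by $P_{enc}=(1-\eta)P_m$ gives (14). ∎
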